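# Noise Injection Removes Spurious Lyapunov Exponents and Makes the Eckmann–Ruelle Algorithm Consistent for Every SRB Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the standard method for computing Lyapunov exponents from a scalar time series, the Eckmann–Ruelle algorithm. The method is known to report *spurious* exponents, which can exceed the largest true exponent even with unlimited exact data. We repair it by injecting noise into the regressors of its local fits and multiplying the fitted matrices in chunks, averaged over a prescribed range of scales. For every ergodic measure of a $C^2$ diffeomorphism, the reported exponents above an explicit negative floor are then asymptotically true exponents. For every measure satisfying Pesin's entropy formula, in particular every SRB measure, all positive exponents are recovered almost surely from one orbit. We assume no hyperbolicity, mixing rate, or local regularity of the measure, and the dimension of the system need not be known.

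## 1 Introduction

Lyapunov exponents measure how quickly a dynamical system amplifies small errors. When the equations of motion are unknown, they are usually computed by the algorithm of Eckmann and Ruelle (1985), developed also by Sano and Sawada (1985) and Eckmann et al. (1986). It has three steps: 1. stack $k$ consecutive measurements into a delay vector, 2. fit a linear map to the motion of the neighbors of each delay vector, and 3. multiply the fitted matrices along the orbit.

The algorithm returns $k$ numbers, although the system has some unknown dimension $d\le k$. The surplus exponents depend on how the fits behave in directions that the data barely explore, and they can be the largest ones reported (Sauer et al., 1998; Tempkin and Yorke, 2007; see also Dechert and Gençay, 2000). Knowing $d$ does not remove the difficulty, since a fractal measure can be thin in tangent directions too, by amounts that vary with position and scale. The convergence theory we know of excludes this by assumption (Mera and Morán, 2000). This leaves a basic question open: *can the algorithm be made to recover the true positive exponents, and no others, without assumptions on the local geometry of the data?*

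We answer it using an idea from imitation learning. Zhang et al. (2025) note that the errors of a learned controller enter through the input channel. They inject noise through that channel, and show that the learned Jacobian need only be accurate on directions excited above a threshold. A delay model has the same structure, since it is a known shift register with one unknown input. However, no expert is available to label perturbed states, and the dynamics are chaotic.

**Contributions.** We prove almost sure guarantees from a single orbit, with parameters fixed in advance as functions of its length.

- **No spurious exponents.** For every ergodic measure, asymptotically all chunks report only true exponents above the floor $\log\cos\frac{\pi}{k+1}<0$, with no excess multiplicity. A damping parameter lowers the floor as far as desired (Theorem 1).
- **No missing positive exponents.** The reported exponents account for the full entropy of the system. Under Pesin's formula, every positive exponent is therefore estimated consistently (Theorem 2).

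**Surprising Takeaways.** Two features of the analysis run against intuition.

> **The Jacobians need not be estimated consistently.** Our fits may be wrong even in tangent directions, and need not converge. The injected noise makes these errors harmless.

> **Entropy can replace an excitation assumption.** If the near returns of an orbit missed an expanding direction of an SRB measure, the orbit could be compressed below its entropy.

## 2 Preliminaries

Let $f$ be a $C^2$ diffeomorphism of a $d$-dimensional manifold $M$. Let $\mu$ be an ergodic invariant probability measure with compact support $\Lambda$, entropy $h$, and Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$. Set $\lambda_\beta=-\infty$ for $\beta>d$.

Fix a $C^2$ observable $\varphi:M\to\mathbb R$, a number of lags $k\ge2$, and a damping factor $a\in(0,1]$. The usual choice is $a=1$. The delay map is
$$\psi(p)=\big(\varphi(p),\,a\varphi(f^{-1}p),\,\dots,\,a^{k-1}\varphi(f^{-(k-1)}p)\big).$$

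**Assumption 2.1 (Embedding).** The map $\psi$ is an embedding on a neighborhood of $\Lambda$.

For compact $M$ this holds for generic $(f,\varphi)$ once $k\ge2d+1$ (Takens, 1981). We identify the neighborhood with its image in $\mathbb R^k$. Then
$$f(p)=Ap+e_1\varphi(fp),\qquad A(v_1,\dots,v_k)=a\,(0,v_1,\dots,v_{k-1}).$$

We observe measurements $y_t$ of $\varphi(p_t)$ along one orbit $p_t=f^tp_0$, for $2-k\le t\le n+1$. The delay vectors are $x_t=(y_t,ay_{t-1},\dots,a^{k-1}y_{t-k+1})$. Let $\mathcal N_t(r)=\{1\le s\le n:|x_s-x_t|\le r\}$, let $n_t(r)$ be its size, and set
$$C_t(r)=\frac1{n_t(r)}\sum_{s\in\mathcal N_t(r)}(x_s-x_t)(x_s-x_t)^\top .$$

**The Spurious Exponents problem.** The Eckmann–Ruelle algorithm regresses $y_{s+1}-y_{t+1}$ on $x_s-x_t$ over $s\in\mathcal N_t(r)$. The coefficient vector $b_t$ gives the Jacobian estimate $J_t=A+e_1b_t^\top$. The following result motivates our work and is not used in the proofs.

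**Theorem A (Informal; Sauer et al., 1998; Tempkin and Yorke, 2007).** *Let a planar system with exponents $\lambda_1>0>\lambda_2$ be reconstructed in $\mathbb R^5$. Under nondegeneracy conditions, in the limit of exact data and vanishing radius, the fitted matrices have exponents $2\lambda_1,\ \lambda_1,\ \lambda_1+\lambda_2,\ \lambda_2,\ 2\lambda_2$.*

No method can find every exponent of every measure. For example, data from a periodic orbit determine no derivative of $f$. A general guarantee must therefore allow a subset of the spectrum to be reported, and then say how large that subset is.

**Additional Notation.** We write $u^\pm=\max\{\pm u,0\}$, and $\mathsf s_\beta(X)$ for the $\beta$-th largest singular value of $X$. Projections are orthogonal, and $P^\perp=\mathrm{Id}-P$. Constants in $O(\cdot)$ depend only on $f,\varphi,\Lambda,k,a$. The *floor* is $\log w$, where
$$w=a\cos\frac{\pi}{k+1}\in(0,1).$$

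## 3 Noise Injection Suppresses Spurious Exponents for Every Ergodic Measure

We make two changes to the algorithm. Proofs for this section are in Appendix A.

**Practice 1 (Noise-Injected Local Fits).** Add noise $\sigma\xi$ to each regressor $x_s-x_t$, where $\xi$ has mean zero and identity covariance. Keep the labels clean, and minimize the expected squared error. This gives
$$b_t=\big(C_t(r)+\sigma^2\mathrm{Id}\big)^{-1}\frac1{n_t(r)}\sum_{s\in\mathcal N_t(r)}(y_{s+1}-y_{t+1})(x_s-x_t),\qquad J_t=A+e_1b_t^\top .$$

For $a=1$, the identity is the controllability Gramian of $(A,e_1)$. Thus $\xi$ has the covariance produced by white noise in the channel through which fitting errors enter. Taking $a<1$ makes older measurements relatively noisier.

**Practice 2 (Chunked Products over a Range of Scales).** Fix integers $\ell$ and $N$. For each integer *triple* $(t,i,j)$ with $1\le t\le n-2\ell$, $2N<i\le3N$ and $1\le j\le N$, use
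$$r=e^{-i},\qquad \sigma=e^{-i-j},$$
and compute
$$\hat\lambda_\beta(t,i,j)=\max\Big\{\log w,\ \frac1\ell\log\mathsf s_\beta(J_{t+\ell-1}\cdots J_t)\Big\},\qquad 1\le\beta\le k.$$
Let $\operatorname{Avg}$ denote the average over triples, and output $\bar\lambda_\beta=\operatorname{Avg}\hat\lambda_\beta$.

The noise level lies between the size $r^2$ of the nonlinear terms and the radius $r$. We use chunks because the exponents of an infinite product can be discontinuous in its factors (Bochi, 2002).

**Assumption 3.1 (Schedule and Precision).** The deterministic sequences $\ell=\ell_n$ and $N=N_n$ satisfy
$$\ell\to\infty,\qquad \ell^2/N\to0,\qquad N\le\frac{\log n}{7k}.$$
The measurement errors satisfy $|y_t-\varphi(p_t)|\le e^{-6N}$. They are otherwise arbitrary and may depend on $n$.

For exact data one can take $N=\lfloor(\log n)/(7k)\rfloor$ and $\ell=\lfloor N^{1/3}\rfloor$. Assumptions 2.1 and 3.1 are in force from Section 3.2 onward.

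### 3.1 Suboptimal Approaches

Theorem A shows that omitting the noise fails. The covariance of the noise matters as well. It may seem natural to whiten the delay vectors first, which amounts to shaping the noise like the data. This can make a sine wave look chaotic.

**Proposition 3.1.** *Let $y_t=\cos(\theta t)$ with $\theta/\pi$ irrational, and let $k=2$ and $a=1$. Give $\xi$ the covariance $\left(\begin{smallmatrix}1&\cos\theta\\ \cos\theta&1\end{smallmatrix}\right)$. Let $n\to\infty$, and then $r\to0$ with $r^2\ll\sigma\ll r$. The fitted matrices converge to a cocycle with exponents $0$ and $\log\frac1{4|\sin\theta|}$.*

The spurious exponent here is arbitrarily large for a finely sampled wave.

### 3.2 An Analysis Through the Excited Subspace

**Definition 3.1 (Excited Subspace).** Given $(i,j)$, let $\mathcal R_t$ be the span of the eigenvectors of $C_t(r)$ with eigenvalue at least $\sigma^2$. Let $P_t$ be the projection onto $\mathcal R_t$.

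When no eigenvalue is close to $\sigma^2$, the fit $J_t$ acts like the true derivative on $\mathcal R_t$ and like the shift $A$ on $\mathcal R_t^\perp$. The shift is nilpotent, but it is interleaved with projections over which we have no control. Our first observation is that these cannot destabilize it.

**Lemma 3.2.** *For any projections $Q_0,\dots,Q_m$ of $\mathbb R^k$,*
$$\|Q_mAQ_{m-1}\cdots Q_1AQ_0\|\le2w^m.$$

We also need $Df$ to carry $\mathcal R_t$ approximately to $\mathcal R_{t+1}$. This may fail at a particular scale, because the set of neighbors changes at every step. It cannot fail at many scales.

**Proposition 3.3.** *For all large $n$ and every orbit in $\Lambda$, all but a fraction $O(\ell/\sqrt N)$ of triples have the following property. There is a subspace $E_0\subseteq T_{p_t}M$ such that the projections $\Pi_m$ onto $E_m=Df^mE_0$ satisfy*
$$\|\Pi_m-P_{t+m}\|\le e^{-\sqrt N/2}\qquad(0\le m\le2\ell).$$
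*Moreover, with $J^\circ_m=Df(p_{t+m})\Pi_m+A\Pi_m^\perp$,*
$$\|J_{t+\ell-1}\cdots J_t-J^\circ_{\ell-1}\cdots J^\circ_0\|\le e^{-\sqrt N/2}.$$

This statement is deterministic. Ergodicity is needed only to identify the growth rates on $E_0$.

For $I=\{\alpha_1<\alpha_2<\cdots\}\subseteq\{1,\dots,d\}$, define $\lambda^I\in\mathbb R^k$ by $\lambda^I_\beta=\max\{\lambda_{\alpha_\beta},\log w\}$ for $\beta\le|I|$, and $\lambda^I_\beta=\log w$ otherwise. This vector lists part of the true spectrum, truncated and padded at the floor.

**Theorem 1 (No Spurious Exponents).** *For $\mu$-almost every $p_0$, there are sets $I=I_n(t,i,j)\subseteq\{1,\dots,d\}$ such that*
$$\operatorname{Avg}\|\hat\lambda-\lambda^I\|_\infty\to0\qquad(n\to\infty).$$
*In particular, $\limsup_n\bar\lambda_\beta\le\max\{\lambda_\beta,\log w\}$ for every $\beta\le k$.*

> **Key Findings**
> - Above the floor, a typical chunk reports only true exponents.
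> - The floor is chosen by the user and does not depend on the system.
> - The shape of the injected noise is essential.

## 4 Entropy Forces the Unstable Directions to Be Excited

Theorem 1 would be satisfied by an algorithm that always returned the floor. We now show that the sets $I$ are large. Proofs are in Appendix B.

Most neighbors of $x_t$ lie close to $x_t+\mathcal R_t$. Given the state to precision $r$, the information needed to specify it $\ell$ steps later is therefore governed by the expansion on $\mathcal R_t$ alone. Repeating this describes the entire orbit, which cannot be done at a rate below $h$. The same reasoning applies backward in time.

**Proposition 4.1.** *For $\mu$-almost every $p_0$, the sets in Theorem 1 can be chosen so that*
$$\liminf_n\operatorname{Avg}\sum_{\alpha\in I}\lambda_\alpha^+\ge h\qquad\text{and}\qquad\liminf_n\operatorname{Avg}\sum_{\alpha\in I}\lambda_\alpha^-\ge h.$$

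Pesin's formula is the identity $h=\sum_{\alpha\le d}\lambda_\alpha^+$. It holds for SRB measures, meaning those with absolutely continuous conditional measures on unstable manifolds (Ledrappier and Strelcyn, 1982). For smooth invariant measures it holds for both $f$ and $f^{-1}$ (Pesin, 1977). Under this identity, Proposition 4.1 leaves no room to miss a positive exponent.

**Theorem 2 (Consistency).** *Suppose $\mu$ satisfies Pesin's formula. Then, for $\mu$-almost every $p_0$,*
$$(\bar\lambda_\beta)^+\to\lambda_\beta^+\quad(1\le\beta\le k),\qquad\text{and hence}\qquad\sum_{\beta\le k}(\bar\lambda_\beta)^+\to h.$$
*If the formula also holds for $f^{-1}$ and no exponent vanishes, then $\bar\lambda_\beta\to\max\{\lambda_\beta,\log w\}$ for every $\beta\le k$.*

In low dimensions, positive entropy alone is enough.

**Corollary 4.2.** *Suppose $h>0$ and all negative exponents equal a single value $\lambda>\log w$. Put $\chi(u)=(u-\log w)u^-$. Then almost surely*
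$$\frac{\operatorname{Avg}\sum_\beta\chi(\hat\lambda_\beta)\hat\lambda_\beta}{\operatorname{Avg}\sum_\beta\chi(\hat\lambda_\beta)}\to\lambda .$$
*The same holds with $\chi(u)=u^+$ if $h>0$ and all positive exponents equal a single value $\lambda$.*

By Ruelle's (1978) inequality for $f$ and $f^{-1}$, positive entropy implies an exponent of each sign. For small enough $a$, the corollary therefore recovers both exponents of every ergodic measure of positive entropy on a surface.

For example, consider a Hénon map with the SRB measure of Benedicks and Young (1993), observed through its first coordinate. Assumption 2.1 holds for every $k\ge2$. With $k=5$, the reconstruction dimension of Theorem A, we obtain $\bar\lambda_1\to\lambda_1$, and the positive parts of the other four outputs tend to zero.

> **Key Findings**
> - The returns of a single orbit supply the required excitation, at polynomially small radii and with no mixing assumption.
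> - For SRB measures, all positive exponents and the entropy are recovered.

## 5 Related Work

The closest convergence result is that of Mera and Morán (2000). They prove convergence of the Eckmann–Ruelle algorithm under regularity conditions on the measure that make the local fits converge to the tangent map, and they avoid spurious exponents by working in the dimension of the manifold. Statistical analyses likewise rest on consistent estimation of the Jacobian, typically in models with dynamical noise (McCaffrey et al., 1992; Shintani and Linton, 2004). Ott and Yorke (2003) and Barański et al. (2025) relate exponents of the exact reconstructed dynamics to those of the original system. Kantz et al. (2013) give a numerical diagnostic for spurious exponents based on covariant Lyapunov vectors. We know of no earlier consistency theorem that covers every SRB measure.

The algorithmic ingredients have precedents. Brown et al. (1991) studied the response of spurious exponents to noise. Truncated and regularized local fits appear in Darbyshire and Broomhead (1996) and Kugiumtzis et al. (1998), and products over blocks in McCaffrey et al. (1992). The link between input noise and ridge penalties is classical (Bishop, 1995). In reservoir computing, positive transverse exponents are a recognized cause of failure (Lu et al., 2018; Oishi et al., 2026), and Wikner et al. (2022) show empirically that input noise restores stability.

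Our input-channel viewpoint and thresholded subspace come from Zhang et al. (2025). Lemma 3.2 is a time-varying relative of the stability of minimum-norm linear prediction (Kumaresan, 1983). Numerical ranges were applied to linear predictors by Delsarte et al. (1987). Pigeonholing over scales is a standard device in fractal geometry. Appendix B combines the cell count behind Ruelle's inequality with a counting argument from universal coding (Shields, 1996).

## 6 Discussion and Limitations

We give no convergence rate, and our chunk length grows more slowly than $\sqrt{\log n}$. We report no experiments, and the schedule was chosen for the proof rather than for practical sample sizes. The guarantees concern most scales in a range and do not cover a single prescribed radius. The user must supply a large enough $k$, and measurement errors must tend to zero.

For dissipative systems with several distinct negative exponents, some of these may be missed. It would be interesting to know whether every exponent that contributes to the dimension of $\mu$ is detected.

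## A Proofs and Additional Details for Section 3

### A.1 Proof Preliminaries

Throughout, $n$ is large and $q=\sqrt N$, so that $\ell=o(q)$. We abbreviate $C_t=C_t(r)$.

By Assumption 2.1, $\varphi\circ f$ and $f^{-1}$ extend from a neighborhood of $\Lambda$ in $M$ to compactly supported $C^2$ maps $g:\mathbb R^k\to\mathbb R$ and $\bar G:\mathbb R^k\to\mathbb R^k$. Put $G(x)=Ax+e_1g(x)$ and
$$D_t=DG(p_t)=A+e_1\nabla g(p_t)^\top,\qquad \bar D_t=D\bar G(p_t).$$
On $T_{p_t}M$ these matrices act as $Df$ and $Df^{-1}$.

At every scale in Practice 2, $|x_t-p_t|\le\sqrt k\,r^2$ and $r^2/\sigma\le e^{-N}$. By Taylor's theorem and compactness, there is a constant $K=e^\kappa$, with $\kappa$ a positive integer, that bounds the first two derivatives of $G$ and $\bar G$ and has two further properties. For $s\in\mathcal N_t(r)$,
$$|x_{s+1}-x_{t+1}-D_t(x_s-x_t)|\le Kr^2,\qquad\operatorname{dist}(x_s-x_t,T_{p_t}M)\le Kr^2.\tag{A.1}$$
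Also, whenever the terms are defined,
$$|x_{s\pm1}-x_{t\pm1}|\le K\max\{|x_s-x_t|,r^2\}.\tag{A.2}$$

Two consequences hold at all times and scales.

First, the top coordinate of (A.1) says that each label differs from $\langle\nabla g(p_t),x_s-x_t\rangle$ by at most $Kr^2$. Since $u/(u^2+\sigma^2)\le1/(2\sigma)$, the singular value decomposition of the design matrix gives
$$\big|b_t-(C_t+\sigma^2\mathrm{Id})^{-1}C_t\nabla g(p_t)\big|\le\frac{Kr^2}{2\sigma}\le Ke^{-N}.\tag{A.3}$$
In particular, $J_t$ and $\hat\lambda$ are uniformly bounded.

Second, a unit vector $u\perp T_{p_t}M$ satisfies $\sigma^2|P_tu|^2\le u^\top C_tu\le K^2r^4$. Hence
$$\operatorname{dist}(v,T_{p_t}M)\le Ke^{-N}|v|\quad\text{and}\quad|D_tv|\ge\frac{|v|}{2K}\qquad\text{for all }v\in\mathcal R_t.\tag{A.4}$$

### A.2 Proof of Proposition 3.1

Write $x_t=Hz_t$, where $z_t=(\cos\theta t,\sin\theta t)$ and $H=\left(\begin{smallmatrix}1&0\\ \cos\theta&\sin\theta\end{smallmatrix}\right)$. In the $z$ coordinates the noise is isotropic, the dynamics are the rotation $R_\theta$, and the shift is $\tilde A=H^{-1}AH=e_2e_1^\top/\sin\theta$.

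By equidistribution, the neighbors of $z_t$ fill an arc of length of order $r$. Their limiting second moment about $z_t$ has one eigenvalue of order $r^2$, whose eigenvector tends to the tangent line. The other eigenvalue is $O(r^4)$. The calculation in (A.3) therefore gives
$$H^{-1}J_tH\to R_\theta P+\tilde AP^\perp,$$
where $P$ projects onto the tangent line at $z_t$.

In the moving frame of tangent and normal vectors, this matrix is triangular. Its diagonal entries are $1$ and
$$\langle z_{t+1},\tilde Az_t\rangle=\frac{\cos(\theta t)\sin(\theta(t+1))}{\sin\theta}.$$
Both $\log|\cos|$ and $\log|\sin|$ have mean $-\log2$, which gives the stated exponents. ∎

### A.3 Proof of Lemma 3.2

Define $Z$ on $(\mathbb C^k)^{m+1}$ by $(Zv)_0=0$ and $(Zv)_{s+1}=Q_{s+1}AQ_sv_s$. With $u_s=Q_sv_s$,
$$|\langle Zv,v\rangle|\le a\sum_{s<m}\sum_{\beta<k}|u_s[\beta]|\,|u_{s+1}[\beta+1]|.$$
Group the entries $u_s[\beta]$ by the value of $s-\beta$. Each group is a path with at most $k$ vertices, and the adjacency matrix of such a path has norm at most $2\cos\frac\pi{k+1}$. Thus $|\langle Zv,v\rangle|\le w|v|^2$.

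Berger's power inequality (Pearcy, 1966) states that the numerical radius $\nu(Z)=\sup_{|v|=1}|\langle Zv,v\rangle|$ satisfies $\nu(Z^m)\le\nu(Z)^m$. Therefore $\|Z^m\|\le2\nu(Z^m)\le2w^m$. For $m\ge1$, the product in the lemma is a block of $Z^m$. The case $m=0$ is trivial. ∎

### A.4 Proof of Proposition 3.3

Put $S_t(\rho)=n_t(\rho)\big(C_t(\rho)+\rho^4\mathrm{Id}\big)$. This matrix increases with $\rho$ in the semidefinite order. Given $(i,j)$, call a time $1\le t<n$ *regular* if:

1. $n_t(e^{-3N-\kappa})\ge ne^{-4kN}$;
2. $S_t(r/K)\succeq e^{-q}S_t(r)$ and $n_t(Kr)\le e^qn_t(r)$;
3. $C_t$ has no eigenvalue in $[e^{-4q}\sigma^2,e^{4q}\sigma^2]$;
4. $\dim\mathcal R_{t+1}=\dim\mathcal R_t$.

**Step 1: Conditions 1–3 fail for a fraction $O(1/q)$ of $(t,i,j)$.** Cover the data by $O(e^{3kN})$ disjoint cubes of diameter $e^{-3N-\kappa}$. Cubes containing fewer than $ne^{-4kN}$ points account for a fraction $O(e^{-kN})$ of times. All other times satisfy Condition 1.

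Fix such a time. The functions $i\mapsto\log\det S_t(e^{-i})$ and $i\mapsto\log n_t(e^{-i})$ are nonincreasing, and each varies by $O(N)$ on $[2N-\kappa,3N+\kappa]$. Their decrements over $\kappa$ steps therefore exceed $q$ for only $O(N/q)$ values of $i$. If $0\prec S'\preceq S$ and $\det S'\ge e^{-q}\det S$, then every eigenvalue of $S^{-1/2}S'S^{-1/2}$ is at least $e^{-q}$. This handles Condition 2.

For fixed $(t,i)$, each eigenvalue of $C_t$ violates Condition 3 for at most $4q+1$ values of $j$. The resulting fraction is $O(q/N)=O(1/q)$.

**Step 2: Conditions 1–3 imply**
$$J_t=D_tP_t+AP_t^\perp+O(e^{-q}),\qquad\|P_{t+1}^\perp D_tP_t\|=O(e^{-q}).\tag{A.5}$$
Condition 3 gives $\|(C_t+\sigma^2\mathrm{Id})^{-1}C_t-P_t\|\le e^{-4q}$. The first claim then follows from (A.3), because $A+e_1\nabla g(p_t)^\top P_t=D_tP_t+AP_t^\perp$.

For the second, take a unit vector $u\perp\mathcal R_{t+1}$ and put $v=D_t^\top u$. If $s\in\mathcal N_t(r/K)$ and $s<n$, then $s+1\in\mathcal N_{t+1}(r)$ by (A.2). Moreover, by (A.1),
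$$\langle v,x_s-x_t\rangle^2\le2\langle u,x_{s+1}-x_{t+1}\rangle^2+2K^2r^4.$$
The possible term $s=n$ contributes $O(r^2)$. This is $O(r^4n_t(r))$, since Condition 1 and $n\ge e^{7kN}$ give $n_t(r)\ge e^{3kN}\ge r^{-2}$.

By (A.2) and Condition 2, $n_{t+1}(r)\le n_t(Kr)+1\le2e^qn_t(r)$. Also $u^\top C_{t+1}u\le\sigma^2$. Summing over $s$ yields
$$v^\top S_t(r/K)v\le2\sigma^2n_{t+1}(r)+O(r^4)\,n_t(r)=O(e^q\sigma^2)\,n_t(r).$$
Conditions 2 and 3 now give
$$e^{4q}\sigma^2|P_tv|^2\le v^\top C_tv\le\frac{v^\top S_t(r)v}{n_t(r)}=O(e^{2q}\sigma^2).$$
Thus $|P_tD_t^\top u|=O(e^{-q})$, proving (A.5).

**Step 3: Condition 4 fails for a fraction $O(1/q)$.** Under Conditions 1–3, (A.4) and (A.5) show that $P_{t+1}D_t$ is injective on $\mathcal R_t$. For fixed $(i,j)$, the dimension of $\mathcal R_t$ can therefore drop only at times where one of those conditions fails. If there are $F$ such times, the dimension increases at most $k(F+1)$ times, since it stays in $[0,k]$.

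**Step 4: Passing to an exactly transported subspace.** Outside a fraction $O(\ell/q)$ of triples, all of $t,\dots,t+2\ell-1$ are regular. Fix such a triple, and let $E_0$ be the projection of $\mathcal R_t$ onto $T_{p_t}M$.

By (A.4) and Condition 4, $E_m$ and $\mathcal R_{t+m}$ have equal dimensions. Hence $\delta_m:=\|\Pi_m-P_{t+m}\|$ equals $\|P_{t+m}^\perp\Pi_m\|$, and $\delta_0\le Ke^{-N}$.

A unit vector in $E_{m+1}$ has the form $D_{t+m}v$ with $v\in E_m$ and $|v|\le K$. Splitting $v$ along $\mathcal R_{t+m}$ and its complement, and applying (A.5), we obtain
$$\delta_{m+1}\le K^2\delta_m+O(e^{-q}).$$
Thus $\delta_m\le e^{-q+O(\ell)}$ for $m\le2\ell$. By (A.5), $\|J_{t+m}-J_m^\circ\|\le e^{-q+O(\ell)}$ for $m<\ell$. Telescoping gives a bound of the same form for the products. Since $\ell=o(q)$, these bounds are at most $e^{-q/2}$. ∎

### A.5 Proof of Theorem 1

An arbitrary subspace can grow at a mixture of different rates during a chunk. We first show that this is rare for the subspaces $E_0$. We will discard vanishing fractions of triples, and all $o(\cdot)$ terms are uniform over those retained. Begin by discarding the exceptions in Proposition 3.3.

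**Step 1: Lyapunov coordinates.** By Oseledets' (1968) theorem, at almost every point there is a tangent basis $u_1,\dots,u_d$ with $|Df^mu_\alpha|=e^{m\lambda_\alpha+o(m)}$, and $|\det Df^m|=e^{m\sum_\alpha\lambda_\alpha+o(m)}$. The maps
$$L_mc=\sum_{\alpha\le d}c_\alpha e^{-m\lambda_\alpha}Df^mu_\alpha\qquad(c\in\mathbb R^d)$$
therefore satisfy $\|L_m^{\pm1}\|=e^{o(m)}$.

Fix $\varepsilon>0$. Consider the points that admit, for every $\ell\ge\ell_0$, a basis with $\max_{m\le2\ell}\|L_m^{\pm1}\|\le e^{\varepsilon\ell}$. The measure of this set tends to one as $\ell_0\to\infty$. Apply Birkhoff's theorem for countably many $(\varepsilon,\ell_0)$. Almost surely, after discarding a vanishing fraction of times $t$, we have
$$Df^m(p_t)=L_m\operatorname{diag}(e^{m\lambda_\alpha})L_0^{-1},\qquad\|L_m^{\pm1}\|\le e^{o(\ell)}\qquad(0\le m\le2\ell).$$

**Step 2: Volume growth is nearly linear.** Let $V(m)$ be the logarithm of the volume expansion of $Df^m$ on $E_0$. Let $(\pi_I)_{|I|=\dim E_0}$ be the Plücker coordinates of $L_0^{-1}E_0$, normalized to unit length. By the Cauchy–Binet formula, $V(m)=U(m)+o(\ell)$, where
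$$U(m)=\max_IU_I(m),\qquad U_I(m)=\log|\pi_I|+m\sum_{\alpha\in I}\lambda_\alpha .$$
The function $U$ is convex.

For every time $s\le n$, let $\gamma_s$ be the logarithm of the volume expansion of $D_s$ on $\mathcal R_s$, with $\gamma_s=0$ if $\mathcal R_s=\{0\}$. By (A.4), $\gamma_s=O(1)$. For every triple, define
$$\Delta_t=\sum_{m=\ell}^{2\ell-1}\gamma_{t+m}-\sum_{m=0}^{\ell-1}\gamma_{t+m}=O(\ell).$$
For each $(i,j)$, the sum $\sum_t\Delta_t$ telescopes to $O(\ell^2)$. Hence $\operatorname{Avg}\Delta_t=o(\ell)$.

On retained triples, Proposition 3.3 gives $V(m)=\sum_{u<m}\gamma_{t+u}+o(1)$. By convexity,
$$\Delta_t=U(0)+U(2\ell)-2U(\ell)+o(\ell)\ge-o(\ell).$$
It follows that $\operatorname{Avg}|\Delta_t|=o(\ell)$. By Markov's inequality, we may discard a further vanishing fraction and assume $\Delta_t=o(\ell)$.

**Step 3: Choosing $I$.** Let $I$ attain the maximum defining $U(\ell)$. The function $U-U_I$ is convex and nonnegative. Its values at $0$ and $2\ell$ add up to $U(0)+U(2\ell)-2U(\ell)=o(\ell)$. It is therefore $o(\ell)$ throughout $[0,2\ell]$.

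Consequently, the coordinate projection $L_m^{-1}E_m\to\mathbb R^I$ has determinant at least $e^{-o(\ell)}$ in absolute value. Its singular values are at most one, so its inverse has norm at most $e^{o(\ell)}$. Composing it with $L_m^{-1}$ gives isomorphisms $W_m:E_m\to\mathbb R^I$ such that
$$\|W_m^{\pm1}\|\le e^{o(\ell)},\qquad W_{m+1}\,Df=\operatorname{diag}(e^{\lambda_\alpha})_{\alpha\in I}\,W_m\quad\text{on }E_m.\tag{A.6}$$

**Step 4: Singular values.** Let $X=J^\circ_{\ell-1}\cdots J^\circ_0$. Take a unit vector $v_0$, and set
$$v_{m+1}=J_m^\circ v_m,\qquad z_m=\Pi_m^\perp v_m,\qquad c_m=W_m\Pi_mv_m.$$
Since $Df\,E_m=E_{m+1}$,
$$z_{m+1}=\Pi_{m+1}^\perp Az_m,\qquad c_{m+1}=\operatorname{diag}(e^{\lambda_\alpha})_{\alpha\in I}\,c_m+W_{m+1}\Pi_{m+1}Az_m.$$
Lemma 3.2 gives $|z_m|\le2w^m$. Summing the second recursion then gives
$$|c_\ell[\alpha]|\le e^{o(\ell)}\max\{e^{\lambda_\alpha},w\}^\ell\qquad(\alpha\in I).$$

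Require the first $\min\{\beta-1,|I|\}$ coordinates of $c_\ell$ to vanish. This restricts $v_0$ to a subspace of codimension at most $\beta-1$, on which $|Xv_0|\le e^{\ell\lambda^I_\beta+o(\ell)}$. By the min–max principle, $\mathsf s_\beta(X)\le e^{\ell\lambda_\beta^I+o(\ell)}$.

For $\beta\le|I|$, (A.6) also gives
$$\mathsf s_\beta(X)\ge\mathsf s_\beta(Df^\ell|_{E_0})\ge e^{\ell\lambda_{\alpha_\beta}-o(\ell)}.$$

Replacing $X$ by the fitted product changes each singular value by at most $e^{-q/2}=o(w^\ell)$. Thus $\hat\lambda=\lambda^I+o(1)$ on retained triples. Set $I=\emptyset$ on the others, whose contribution vanishes because $\hat\lambda$ is bounded. The final claim of the theorem follows from $\alpha_\beta\ge\beta$. ∎

## B Proofs and Additional Details for Section 4

### B.1 An Entropy Inequality for the Excited Subspace

Write $\log^+u=\log\max\{u,1\}$. Given $(i,j)$, define for $1\le t\le n$
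$$\Gamma_t^+=\sum_\beta\log^+\mathsf s_\beta(D_{t+\ell-1}\cdots D_tP_t),\qquad\Gamma_t^-=\sum_\beta\log^+\mathsf s_\beta(\bar D_{t-\ell+1}\cdots\bar D_tP_t).$$
Both quantities are $O(\ell)$.

**Lemma B.1.** *For $\mu$-almost every $p_0$, all admissible measurement errors, and either sign,*
$$\liminf_n\ \min_{i,\ j\ge q}\ \frac1{n\ell}\sum_{t=1}^n\Gamma_t^\pm\ge h.$$

We use the local entropy formula of Brin and Katok (1983). Let
$$B_n(p,\eta)=\{p'\in\Lambda:|f^tp'-f^tp|<\eta\text{ for }0\le t<n\}.$$
Then, for $\mu$-almost every $p$,
$$\lim_{\eta\to0}\liminf_{n\to\infty}-\frac1n\log\mu(B_n(p,\eta))=h.\tag{B.1}$$

*Proof of Lemma B.1.* We may assume $h>0$. We treat $\Gamma^+$ first.

**Step 1: A transition kernel that predicts the orbit.** Fix $i$ and $j\ge q$. Partition $\mathbb R^k$ into a fixed grid of cubes of diameter $r/2$, and call those meeting $\Lambda$ *cells*. Their number is $Z=O(e^{3kN})=O(n^{3/7})$. Let $c(s)$ be the cell containing $p_s$.

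For each cell $c$ visited during $1,\dots,n$, let $\tau=\tau(c)$ minimize $\Gamma^+_\tau$ among these visits. Put $\Psi=D_{\tau+\ell-1}\cdots D_\tau$, so that $\|\Psi\|\le K^\ell$. Every visit $s$ to $c$ belongs to $\mathcal N_\tau(r)$, and Taylor's theorem for $G^\ell$ gives
$$|p_{s+\ell}-p_{\tau+\ell}-\Psi(x_s-x_\tau)|\le e^{O(\ell)}r^2\le r.$$

Call the visit *exceptional* if $|P_\tau^\perp(x_s-x_\tau)|>rK^{-\ell}$. The mean square of the left side over $\mathcal N_\tau(r)$ is at most $k\sigma^2$. Since $\sigma/r\le e^{-q}$, the number of exceptional visits to $c$ is at most
$$n_\tau(r)\,kK^{2\ell}\sigma^2/r^2\le n_\tau(r)e^{-q}.$$
Each $s$ lies in $\mathcal N_{\tau(c)}(r)$ for only $O(1)$ cells $c$. There are thus $O(ne^{-q})$ exceptional visits in total.

After a nonexceptional visit, $p_{s+\ell}$ lies within $2r$ of the ellipsoid $p_{\tau+\ell}+\{\Psi P_\tau v:|v|\le r\}$. By comparing volumes, this neighborhood meets $O(e^{\Gamma_\tau^+})$ cells. After any visit, $p_{s+\ell}$ lies in one of the $e^{O(\ell)}$ cells meeting $f^\ell(c\cap\Lambda)$.

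Let $Q(\cdot\mid c)$ be the equal mixture of the uniform distributions on these two families of cells. Define it arbitrarily for unvisited $c$. By the choice of $\tau(c)$, and since $\ell e^{-q}\to0$,
$$\sum_{s=1}^n-\log Q\big(c(s+\ell)\mid c(s)\big)\le\sum_{s=1}^n\Gamma_s^++O(n).\tag{B.2}$$

**Step 2: Few itineraries are this predictable.** Fix $\varepsilon>0$, and suppose that $\sum_s\Gamma_s^+\le n\ell(h-3\varepsilon)$. Split the left side of (B.2) by the residue of $s$ modulo $\ell$. Since $\ell\to\infty$, for some $u\in\{1,\dots,\ell\}$ the word
$$c(u),\ c(u+\ell),\ \dots,\ c(u+L\ell),\qquad u+(L-1)\ell\le n<u+L\ell,$$
has probability at least $e^{-n(h-2\varepsilon)}$ under $Q$, conditional on its first letter.

We count the words with this property for *some* transition kernel. The probability of a word is maximized by its own empirical transition kernel. That kernel is determined by the transition counts, which take at most $(n+1)^{Z^2}$ values. For each kernel and first letter, at most $e^{n(h-2\varepsilon)}$ words have the required probability. Allowing all choices of $i$ and $u$, the number of words is at most
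$$N\ell\,e^{O(n^{6/7}\log n)}e^{n(h-2\varepsilon)}\le e^{n(h-\varepsilon)}.$$

Each word, together with $i$ and $u$, specifies a set of initial points. Let $\mathcal F_n$ be the family of these sets. It depends on neither the observed orbit nor the measurement errors. Two points in the same set have orbits within $rK^\ell\le e^{-N}$ of each other at all times $0,\dots,n$, because every such time is within $\ell$ of a sampled time.

**Step 3: Typical orbits avoid these itineraries.** Fix $\eta>0$, and let $\Omega_n$ be the set of $p$ with $\mu(B_n(p,\eta))\le e^{-n(h-\varepsilon/2)}$. Once $e^{-N}<\eta$, a member of $\mathcal F_n$ containing a point $p\in\Omega_n$ is contained in $B_n(p,\eta)$. Therefore
$$\mu\Big(\Omega_n\cap\bigcup\mathcal F_n\Big)\le e^{-n\varepsilon/2}.$$
Apply the Borel–Cantelli lemma for every rational $\eta>0$. By (B.1), almost every $p_0$ belongs to $\Omega_n$ for some such $\eta$ and all large $n$. It therefore belongs to $\bigcup\mathcal F_n$ only finitely often. So the supposition in Step 2 eventually fails, simultaneously for all $i$ and $j\ge q$. Letting $\varepsilon\to0$ along a sequence proves the claim for $\Gamma^+$.

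For $\Gamma^-$, replace $G$ by $\bar G$ in Step 1 and predict $c(s-\ell)$ from $c(s)$. The words in Step 2 are then read backward. Their sampled times still come within $\ell$ of every time in $[0,n]$, so the count and Step 3 are unchanged. ∎

### B.2 Proof of Proposition 4.1

Use the sets $I$ from Appendix A.5. On a retained triple, replacing $P_t$ by $\Pi_0$ and $P_{t+\ell}$ by $\Pi_\ell$ changes the matrices defining $\Gamma_t^+$ and $\Gamma^-_{t+\ell}$ by at most $K^\ell e^{-q/2}=o(1)$. Since $\log^+$ is Lipschitz, (A.6) gives
$$\Gamma_t^+=\ell\sum_{\alpha\in I}\lambda_\alpha^++o(\ell),\qquad\Gamma_{t+\ell}^-=\ell\sum_{\alpha\in I}\lambda_\alpha^-+o(\ell).$$
The discarded triples, those with $j<q$, and the $2\ell$ boundary times form a vanishing fraction. Since $\Gamma^\pm=O(\ell)$, averaging and applying Lemma B.1 proves both inequalities. ∎

### B.3 Proofs of Theorem 2 and Corollary 4.2

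*Proof of Theorem 2.* Under Pesin's formula,
$$h-\sum_{\alpha\in I}\lambda_\alpha^+=\sum_{\alpha\le d,\ \alpha\notin I}\lambda_\alpha^+\ge0.$$
By Proposition 4.1, the average of this quantity tends to zero. Thus $I$ contains every index with $\lambda_\alpha>0$ for all but a vanishing fraction of triples.

Theorem 1 now gives $\bar\lambda_\beta\to\lambda_\beta$ when $\lambda_\beta>0$, and $\limsup\bar\lambda_\beta\le0$ otherwise. Under the additional hypotheses, the same argument applies to the negative exponents. Then $I=\{1,\dots,d\}$ for all but a vanishing fraction of triples, which gives the last claim. ∎

*Proof of Corollary 4.2.* In either case, $\chi$ vanishes at every coordinate of $\lambda^I$ other than those equal to $\lambda$, and $\chi(\lambda)>0$. By Theorem 1 and the boundedness of $\hat\lambda$,
$$\operatorname{Avg}\sum_\beta\chi(\hat\lambda_\beta)(\hat\lambda_\beta-\lambda)\to0.$$
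By Proposition 4.1, the average number of coordinates of $\lambda^I$ equal to $\lambda$ has lower limit at least $h/|\lambda|$. The denominator in the corollary therefore has lower limit at least $\chi(\lambda)h/|\lambda|>0$, and the ratio converges to $\lambda$. ∎
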